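# A Short Convergence Proof for the Feasible Direction Subgradient Algorithm of Chatelon, Hearn and Lowe

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that every limit point of the feasible direction subgradient algorithm of Chatelon, Hearn and Lowe is stationary in their approximate sense. The hypotheses are the original ones. The objective is a finite maximum of finite sums of convex, locally finitely subdifferentiable functions, the constraints are convex and continuously differentiable, the initial feasible level set is bounded, and the three tolerances are positive.

Along a subsequence, the sets which define the search directions are built from fixed sets and finitely many convergent vectors. They therefore have a limit, and one trial step shows that this limit contains zero. No uniform step length estimate is needed, and only textbook convex analysis is quoted.

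## 1. Introduction

In this paper, we simplify the convergence proof for the algorithm of Chatelon, Hearn and Lowe [2], which treats the problem

$$(P)\qquad \min_{x\in C}F(x),$$

where

$$F\equiv\max_{1\le i\le m}f_i,\qquad f_i\equiv\sum_{j=1}^{\ell}f_{ij},\qquad H\equiv\max_{1\le i\le K}h_i,\qquad C\equiv\{x\in R^n;\ H(x)\le0\},$$

and all $f_{ij}$ and $h_i$ are finite and convex on $R^n$.

The algorithm extends the unconstrained method of [1], which follows Dem'yanov and Malozemov [6]. The main result of [2] is its Theorem 4.7: under the hypotheses listed in the abstract, limit points of the iterates are stationary. The proof there passes through six auxiliary statements. These draw on three results of [1], a uniform first order expansion from [6], and a line search lemma of Cullum, Donath and Wolfe [5]. Later versions of [2] appeared as [3] and [4]. We have not seen their full texts and know of no other proof, so our comparison is with [2].

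The present proof consists of the usual descent criterion (Theorem 2.2), one lemma (Lemma 4.1), and a few concluding lines (Theorem 4.2). Several of its ingredients are known. The two inclusions in Lemma 4.1 are limiting forms of Lemmas 4.2 and 4.4 of [2]. Fixing index sets along a subsequence is a standard device. Transferring a trial step from a limit point to nearby iterates is the classical argument for closedness of a line search; see Zangwill [9]. Li and Cui [7, proof of Proposition 3] combine two inclusions with continuity of the nearest point, in their case for Goldstein subdifferentials of vanishing radius. The simplification here comes from fixing the *subgradient sets at points of nondifferentiability* along with the index sets, so that the descent criterion can be applied once, to an explicit limit set.

We follow the notation of [2]. The inner product is $(\cdot,\cdot)$, $N(x,\eta)$ is the closed Euclidean ball with center $x$ and radius $\eta$, and $B=N(0,1)$. We write $\mathrm{Conv}$ for the convex hull and $\mathrm{Nr}(W)$ for the unique point of least norm in a nonempty compact convex set $W$. A *kink* of a function is a point where it is not differentiable. We use three standard facts, in which $f$ is finite and convex on $R^n$, hence continuous.

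**(A)** The set $\partial f(x)$ is nonempty and compact, and the directional derivative is $f'(x,d)=\max\{(s,d);\ s\in\partial f(x)\}$. The set is a singleton exactly when $f$ is differentiable at $x$, and it is then $\{\nabla f(x)\}$ [8, Theorems 23.4, 25.1].

**(B)** If $y_k\to y$ and $s_k\in\partial f(y_k)$, then $\{s_k\}$ is bounded and its limit points belong to $\partial f(y)$ [8, Theorems 24.4, 24.7].

**(C)** If $g=\mathrm{Nr}(W)$, then $(s,g)\ge\|g\|^2$ for all $s\in W$.

For $\varepsilon,\mu,\eta\ge0$, put

$$\begin{aligned}
R(x,\varepsilon)&\equiv\{i;\ f_i(x)\ge F(x)-\varepsilon\},\\
Q(x,\mu)&\equiv\{i;\ -\mu\le h_i(x)\le0\},\\
G_{ij}(x,\eta)&\equiv\{x\}\cup\{\text{kinks of }f_{ij}\text{ in }N(x,\eta)\},\\
S(x,\varepsilon,\mu,\eta)&\equiv\mathrm{Conv}\Big[\bigcup_{i\in R(x,\varepsilon)}\ \sum_{j=1}^{\ell}\partial f_{ij}(G_{ij}(x,\eta))\ \cup\bigcup_{i\in Q(x,\mu)}\partial h_i(x)\Big],
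\end{aligned}$$

where $\partial f(G)=\bigcup_{y\in G}\partial f(y)$. From now on $\varepsilon,\mu,\eta$ are fixed and positive, and we abbreviate

$$S(x)\equiv S(x,\varepsilon,\mu,\eta),\qquad S_0(x)\equiv S(x,0,0,0).$$

As in [2], each $f_{ij}$ is assumed to be LFS (locally finitely subdifferentiable): as $y$ runs over the kinks in a bounded set, only finitely many sets $\partial f_{ij}(y)$ occur. Thus the family

$$\mathcal D_{ij}(x)\equiv\{\partial f_{ij}(y);\ y\text{ a kink of }f_{ij}\text{ in }N(x,\eta)\}$$

is finite, possibly empty. Let $D_{ij}(x)$ be its union. Then

$$\partial f_{ij}(G_{ij}(x,\eta))=D_{ij}(x)\cup\{s\}\qquad\text{for any }s\in\partial f_{ij}(x),\tag{1.1}$$

because $\partial f_{ij}(x)$ lies in $D_{ij}(x)$ if $x$ is a kink, and equals $\{s\}$ otherwise. In particular, $S(x)$ is the convex hull of a nonempty compact set, and so is compact.

The stationarity measure of [2] is $\Psi(x,\varepsilon,\mu,\eta)=-\|\mathrm{Nr}(S(x))\|$. A point $x\in C$ is *stationary* if this number is zero, that is, if $0\in S(x)$.

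## 2. Stationary and Nonstationary Points

We first recall what stationarity says about the optimal value $F^*$ of (P). The result corresponds to Theorem 2.1 of [2] and is not used in the proof of Theorem 4.2.

**Theorem 2.1** Let $x\in C$ be stationary. Let $\delta$ bound the norms of all subgradients of the $f_{ij}$ on $N(x,\eta)$, and put $\rho=\varepsilon+2\ell\eta\delta$.

a) If $H(x)<-\mu$, then $F(x)\ge F^*\ge F(x)-\rho$.

b) In any case, either $\{z;\ H(z)<-\mu\}$ is empty, or $F(z)\ge F(x)-\rho$ whenever $H(z)\le-\mu$.

*Proof:* Let $y\in N(x,\eta)$, $s\in\partial f_{ij}(y)$ and $u\in\partial f_{ij}(x)$. The subgradient inequalities at $y$ and $x$ give, for all $z$,

$$f_{ij}(z)\ge f_{ij}(x)+(s,z-x)+(u-s,y-x)\ge f_{ij}(x)+(s,z-x)-2\eta\delta.$$

Summing over $j$, each vector $v$ in the first union defining $S(x)$ satisfies $(v,z-x)\le F(z)-F(x)+\rho$. Each $v$ in the second union satisfies $(v,z-x)\le H(z)+\mu$. Write zero as a convex combination of such vectors, with total weight $\lambda$ on those of the first kind. Then

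$$0\le\lambda\,[F(z)-F(x)+\rho]+(1-\lambda)\,[H(z)+\mu]\qquad\text{for all }z.$$

In case a) the second union is empty, so $\lambda=1$. The alternatives in b) follow from $\lambda=0$ and $\lambda>0$, respectively. ∎

**Remark 2.1** In [2], $\delta$ is introduced as a bound on $C$. It must also cover the nearby kinks outside $C$. For example, take $m=\ell=1$ and $F(u,v)=\max\{u,\ 100(|v|-1)-u\}$, with constraints $\pm u-10\le0$ and $\pm v-\frac12\le0$. Let $\eta=1$ and $\varepsilon=\mu=\frac14$. All subgradients on $C$ have norm 1. The kinks $(0,\pm1)$ supply the subgradients $(1,0)$ and $(-1,\pm100)$, so the origin is stationary, with $H(0)<-\mu$. Yet $F(0)-F^*=10>\varepsilon+2\ell\eta$.

Next comes the descent criterion. With $W=S(x)$, it gives a feasible descent direction at each nonstationary point, as in Theorem 2.2 of [2]. In Section 4 we apply it to a different set.

**Theorem 2.2** Let $x\in C$, let $W\supset S_0(x)$ be compact and convex, and suppose $g=\mathrm{Nr}(W)\ne0$. Then for all sufficiently small $t>0$,

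$$F(x-tg)<F(x)\qquad\text{and}\qquad H(x-tg)<0.$$

*Proof:* Suppose $f_i(x)=F(x)$. Applying (A) to each summand gives $f_i'(x,-g)=-(s,g)$ for some $s\in\sum_j\partial f_{ij}(x)\subset W$. This is negative by (C), so $f_i(x-tg)<F(x)$ for small $t>0$. In the same way, $h_i(x)=0$ implies $h_i(x-tg)<0$ for small $t>0$. For the remaining indices these strict inequalities hold at $t=0$ and persist by continuity. ∎

## 3. The Algorithm

The algorithm of [2] starts from $x_0\in C$ with $k=0$.

**Step 1** Compute $g_k=\mathrm{Nr}(S(x_k))$. If $g_k=0$, stop at the stationary point $x_k$.

**Step 2** Let $x_{k+1}$ minimize $F$ over $C\cap\{x_k-tg_k;\ t\ge0\}$. Increase $k$ by one and go to Step 1.

In [2] the direction is scaled to unit length, which gives the same ray.

## 4. Proof of Convergence

Besides the LFS property, we make the two assumptions of [2].

**Assumption 4.1** The set $X=\{x\in C;\ F(x)\le F(x_0)\}$ is bounded.

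**Assumption 4.2** Each $h_i$ is continuously differentiable.

Since $X$ is compact, the minimum in Step 2 is attained. The values $F(x_k)$ are nonincreasing, so the iterates stay in $X$ and have a limit point if the algorithm does not stop.

The following lemma applies to any convergent feasible sequence.

**Lemma 4.1** Let $x_k\in C$ and $x_k\to x_*$. There is a compact convex set $W$ with

$$S_0(x_*)\subset W\subset S(x_*)\tag{4.1}$$

such that $\mathrm{Nr}(S(x_k))\to\mathrm{Nr}(W)$ along a subsequence.

*Proof:* The balls $N(x_k,\eta)$ lie in one bounded set, so by the LFS property there are only finitely many possibilities for the families $\mathcal D_{ij}(x_k)$. Pass to a subsequence on which $R(x_k,\varepsilon)$, $Q(x_k,\mu)$ and all $\mathcal D_{ij}(x_k)$ are constant. Call them $R$, $Q$ and $\mathcal D_{ij}$, and let $D_{ij}$ be the union of $\mathcal D_{ij}$. Choose $s_{ij}^k\in\partial f_{ij}(x_k)$. By (B) we may also suppose that $s_{ij}^k\to s_{ij}\in\partial f_{ij}(x_*)$. By (1.1),

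$$S(x_k)=\mathrm{Conv}\Big[\bigcup_{i\in R}\ \sum_{j=1}^{\ell}\big(D_{ij}\cup\{s_{ij}^k\}\big)\ \cup\ \{\nabla h_i(x_k);\ i\in Q\}\Big].\tag{4.2}$$

Define $W$ by the same formula, with $s_{ij}^k$ and $\nabla h_i(x_k)$ replaced by their limits $s_{ij}$ and $\nabla h_i(x_*)$. Only these finitely many vectors move, so $S(x_k)\subset W+e_kB$ and $W\subset S(x_k)+e_kB$ with $e_k\to0$. Hence the vectors $\mathrm{Nr}(S(x_k))$ have norms tending to $\|\mathrm{Nr}(W)\|$, and all their limit points lie in $W$. By uniqueness of the nearest point, they converge to $\mathrm{Nr}(W)$.

We check (4.1) term by term. Continuity, feasibility of the $x_k$, and $\varepsilon,\mu>0$ give

$$R(x_*,0)\subset R\subset R(x_*,\varepsilon),\qquad Q(x_*,0)\subset Q\subset Q(x_*,\mu).$$

It remains to show that

$$\partial f_{ij}(x_*)\subset D_{ij}\cup\{s_{ij}\}\subset\partial f_{ij}(G_{ij}(x_*,\eta)).$$

If $x_*$ is a kink of $f_{ij}$, then $\partial f_{ij}(x_*)\subset D_{ij}$, because $x_*\in N(x_k,\eta)$ for large $k$. Otherwise $\partial f_{ij}(x_*)=\{s_{ij}\}$. This proves the left inclusion.

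For the right inclusion, we already have $s_{ij}\in\partial f_{ij}(x_*)$. Let $A\in\mathcal D_{ij}$. For each $k$ there is a kink $y_k\in N(x_k,\eta)$ with $\partial f_{ij}(y_k)=A$. A limit point $y$ of $\{y_k\}$ lies in $N(x_*,\eta)$, and $A\subset\partial f_{ij}(y)$ by (B). Since $A$ has more than one element, $y$ is a kink, so $y\in G_{ij}(x_*,\eta)$. ∎

We can now prove Theorem 4.7 of [2]. The whole sequence of iterates is not assumed to converge.

**Theorem 4.2** Let the $f_{ij}$ be LFS, let $\varepsilon,\mu,\eta>0$, and let Assumptions 4.1 and 4.2 hold. If the algorithm does not stop, then every limit point $x_*$ of $\{x_k\}$ satisfies $\Psi(x_*,\varepsilon,\mu,\eta)=0$.

*Proof:* We have $x_*\in C$, and by monotonicity $F(x_k)\ge F(x_*)$ for every $k$. Lemma 4.1 gives a set $W$ satisfying (4.1) and a subsequence along which $x_k\to x_*$ and $g_k\to g=\mathrm{Nr}(W)$.

Suppose $g\ne0$. By Theorem 2.2 there is a $t>0$ such that $x_*-tg$ belongs to the open set

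$$\{z;\ F(z)<F(x_*),\ H(z)<0\}.$$

So does $x_k-tg_k$ for large $k$ in the subsequence. This point is then a candidate in Step 2, and

$$F(x_{k+1})\le F(x_k-tg_k)<F(x_*),$$

a contradiction. Therefore $0=g\in W\subset S(x_*)$. ∎

**Corollary 4.3** In the situation of Theorem 4.2, suppose that $H<-\mu$ at some point, and let $\delta$ bound the norms of the subgradients of the $f_{ij}$ on $X+\eta B$. Then

$$\lim_k F(x_k)\le\inf\{F(z);\ H(z)\le-\mu\}+\varepsilon+2\ell\eta\delta.$$

If $H(x_*)<-\mu$ at some limit point $x_*$, the infimum may be replaced by $F^*$.

*Proof:* Apply Theorem 2.1 at a limit point $x_*$, noting that $F(x_k)\to F(x_*)$. ∎

**Remark 4.1** For $F^*>0$, [2] also considers a relative tolerance, with $R(x,\varepsilon F(x))$ in place of $R(x,\varepsilon)$. The same proof applies. Indeed $\varepsilon F(x_k)\to\varepsilon F(x_*)>0$, so in Lemma 4.1 we have $R(x_*,0)\subset R\subset R(x_*,\varepsilon F(x_*))$. In Theorem 2.1 one takes $\rho=\varepsilon F(x)+2\ell\eta\delta$.

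## 5. Comparison and a Non Convergent Example

The table shows what has become of the auxiliary statements of [2].

| In [2] | Role there | Here |
|---|---|---|
| Lemmas 4.1, 4.2 and 4.4, using [1] | Outer and inner approximations, with error terms | Formula (4.2) and the exact inclusions (4.1) |
| Corollary 4.3, using [1] | Keeps $\Psi$ away from zero along the iterates | Not needed |
| Lemma 4.5, using [6] | Feasible step of uniform length | Not needed, since a strictly feasible trial point has a feasible neighborhood |
| Lemma 4.6, quoted from [5] | Sign of the limiting directional derivative | One comparison of function values |

The example in Section 5 of [2] shows that Assumption 4.2 cannot simply be dropped, and (4.1) identifies the reason. In coordinates $(u,v,w)$ its data are

$$F=-2v+w,\qquad h_1=3|u|+v-2w,\qquad h_2=w-1,\qquad \mu=\tfrac12.$$

The iterates found there, $x_k=2^{-k}((-1)^k,-3,0)$, converge to the origin, which is not stationary. The set $S(x_k)$ is the segment from $(0,-2,1)$ to $(3(-1)^k,1,-2)$, so there are two possible limit sets $W$. Neither contains $\partial h_1(0)$, the segment from $(3,1,-2)$ to $(-3,1,-2)$. Thus the left inclusion in (4.1) fails.

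## References

[1] Chatelon, J. A., Hearn, D. W., and Lowe, T. J., "A Subgradient Algorithm for Certain Minimax and Minisum Problems," *Math. Prog.* 15, 130–145, 1978.

[2] Chatelon, J., Hearn, D., and Lowe, T. J., "A Feasible Direction Subgradient Algorithm for a Class of Nondifferentiable Optimization Problems," Research Report 78-13, Department of Industrial and Systems Engineering, University of Florida, 1978.

[3] Chatelon, J., Hearn, D., and Lowe, T. J., "A Feasible Direction Subgradient Algorithm for a Class of Nondifferentiable Optimization Problems," *Proc. 18th IEEE Conference on Decision and Control*, 439–444, 1979.

[4] Chatelon, J., Hearn, D., and Lowe, T. J., "A Subgradient Algorithm for Certain Minimax and Minisum Problems—The Constrained Case," *SIAM J. on Control and Optimization* 20, 455–469, 1982.

[5] Cullum, J., Donath, W. E., and Wolfe, P., "The Minimization of Certain Nondifferentiable Sums of Eigenvalues of Symmetric Matrices," *Math. Prog. Study* 3, 35–55, 1975.

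[6] Dem'yanov, V. F., and Malozemov, V. N., *Introduction to Minimax*, John Wiley, 1974.

[7] Li, H., and Cui, Y., "Subgradient Regularization: A Descent-Oriented Subgradient Method for Nonsmooth Optimization," arXiv:2505.07143, 2025.

[8] Rockafellar, R. T., *Convex Analysis*, Princeton University Press, 1970.

[9] Zangwill, W. I., *Nonlinear Programming: A Unified Approach*, Prentice-Hall, 1969.
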